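# Optimal High Probability Generalization Bounds for Stable Minimax Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning tasks are posed as minimax problems, and algorithmic stability is a main source of dimension-free guarantees for them. Consider an $L$-Lipschitz smooth loss whose population risk is $\mu$-strongly-convex-strongly-concave, with condition number $\kappa$. Existing bounds on the primal-dual gap of a general $\epsilon$-argument-stable algorithm contain a term of order at least $\kappa L\epsilon$. We determine the correct dependence on $\epsilon$. With $n$ samples and probability at least $1-e^{-p}$, the population gap exceeds $1+\eta$ times the empirical gap by at most a constant multiple of

$$\frac{L^2p}{\eta\mu n}+\min\Big\{\frac{\mu\kappa^4\epsilon^2p^2}{\eta},\ \kappa L\epsilon p,\ \Big(\frac{L^4\epsilon^2p^2}{\mu}\Big)^{1/3}\Big\}.$$

After two elementary truncations, this is optimal in all parameters simultaneously, for $\kappa\ge30$, $\eta\le1/4$ and $p\ge7$. In particular, a fast $\mathcal O(1/n)$ remainder needs only $\epsilon=\mathcal O(1/\sqrt n)$, where earlier bounds need $\epsilon=\mathcal O(1/n)$. We also sharpen the bounds for the primal measures and obtain dimension-free $\mathcal O(1/n^2)$ rates under low gradient noise.

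## 1 Introduction

Adversarial training, robust optimization and policy evaluation all train one group of variables against another. An algorithm for such a task sees only an empirical version of the game. Convergence analysis tells us how well it solves that version, and generalization analysis transfers the guarantee to the population game.

Zhang et al. (2021), Farnia & Ozdaglar (2021) and Lei et al. (2021) made this transfer through algorithmic stability, mostly in expectation. Li & Liu (2022, Theorem 1) obtained fast rates with high probability for every stable algorithm. For the primal and strong primal-dual measures, their stability term is $\kappa L\epsilon\log n\log(1/\delta)$. Inserting the recent moment inequality of Nguyen-Cung & Nguyen (2026a) into their proof deletes the factor $\log n$. We therefore take $\kappa L\epsilon\log(1/\delta)$ as the term to beat.

For the ordinary generalization error, linear dependence on stability is unavoidable. The primal-dual gap behaves differently. Our contributions are as follows.

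1. Under the assumptions of Li & Liu (2022), we replace the linear term by a function that is quadratic for small $\epsilon$ and grows as $\epsilon^{2/3}$ for large $\epsilon$. This also improves their bounds for the primal generalization error and the excess primal risk.

2. We prove a matching lower bound for the strong primal-dual measures. It fixes the joint dependence on sample size, confidence, stability, the multiplier $1+\eta$ and the three regularity constants.

3. We give a version that needs no Lipschitz assumption and depends on the gradient noise only at the saddle point. We then apply the bounds to standard algorithms.

## 2 Related Work

**Algorithmic stability.** The high probability theory of uniform stability was developed by Bousquet & Elisseeff (2002), Feldman & Vondrák (2019), Bousquet et al. (2020) and Klochkov & Zhivotovskiy (2021). Nguyen-Cung & Nguyen (2026a;b) removed the last logarithm, first for real-valued and then for Hilbert-valued functions. Their second result is our concentration tool. Matching tails for bounded losses appear in that work and in Dewasurendra (2026).

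For minimization under gradient domination, stability of gradients is known to give risk bounds that are quadratic in the stability parameter (Fan & Lei, 2024; Zhu et al., 2024b; Nguyen-Cung & Nguyen, 2026b). We borrow the idea of passing through gradients. Those bounds involve an empirical stationarity residual, whereas ours involve the empirical gap with a multiplier close to one.

**Generalization in minimax problems.** Ozdaglar et al. (2022) prove bounds of order $\sqrt\epsilon$ without strong concavity. Bassily et al. (2023) ask for tight stability bounds for the strong gap in convex-concave problems, and we answer the strongly-convex-strongly-concave version of that question. Pirau (2023) and Li et al. (2024) give high probability guarantees for particular procedures, and Zhao et al. (2024) treat strongly monotone variational inequalities. Zhu et al. (2024a) reach $\mathcal O(1/n^2)$ excess primal risk by localized uniform convergence, provided that $n$ grows with the dimension.

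## 3 Preliminaries

Let $\mathcal X,\mathcal Y\subseteq\mathbb R^d$ be nonempty, closed and convex. The sample $S=(z_1,\dots,z_n)$ consists of independent draws from a distribution on $\mathcal Z$, and $Z$ denotes a further independent draw. For an integrable loss $f(x,y;z)$, differentiable in $(x,y)$, put

$$F(x,y)=\mathbb E f(x,y;Z),\qquad F_S(x,y)=\frac1n\sum_{i=1}^nf(x,y;z_i).$$

Norms are Euclidean and all maps are measurable. A function is $\mu$-SC-SC if it is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.

**Definition 1** (Generalization measures).

1. The *primal risks* are $R(x)=\sup_yF(x,y)$ and $R_S(x)=\sup_yF_S(x,y)$.
2. The *one-sided gaps* are $\Gamma(x,y)=R(x)-F(x,y)$ and $\Gamma_S(x,y)=R_S(x)-F_S(x,y)$.
3. The *strong primal-dual (PD) risks* are $\triangle(x,y)=R(x)-\inf_{x'}F(x',y)$ and $\triangle_S(x,y)=R_S(x)-\inf_{x'}F_S(x',y)$.

**Definition 2** (Argument stability). Let $\epsilon>0$. An algorithm $A=(A_x,A_y):\mathcal Z^n\to\mathcal X\times\mathcal Y$ is *$\epsilon$-argument-stable* if, whenever $S$ and $S'$ differ in one example,

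$$\|A_x(S)-A_x(S')\|+\|A_y(S)-A_y(S')\|\le\epsilon.$$

We write $(\hat x,\hat y)=A(S)$. A measure written without arguments is evaluated at this point. A randomized algorithm that is stable for each seed is covered by conditioning on the seed.

**Assumption 1** (Lipschitz continuity). Both $\|\nabla_xf\|$ and $\|\nabla_yf\|$ are at most $L$ everywhere.

**Assumption 2** (Smoothness). For each $z$, the gradient $\nabla f(\cdot,\cdot;z)$ is $\beta$-Lipschitz on $\mathcal X\times\mathcal Y$.

Throughout, $\beta\ge\mu>0$ and $0<\delta\le1/e$. The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant. We use the dimensionless quantities

$$\kappa=\frac\beta\mu,\qquad p=\log\frac1\delta,\qquad s=\sqrt{\frac pn},\qquad u=\frac{\mu\epsilon p}{L}.$$

## 4 Main Results

For $\eta\in[0,1]$ define

$$\psi_\eta=\min\Big\{\frac{\kappa^4u^2}{\eta},\ \kappa u,\ u^{2/3}\Big\},\qquad B_\eta=\frac{L^2}{\mu}\min\Big\{1,\ \min\Big\{\frac{s^2}{\eta},s\Big\}+\psi_\eta\Big\},$$

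where division by $\eta=0$ gives $+\infty$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $F(x,\cdot)$ be $\mu$-strongly concave for every $x$, and let $A$ be $\epsilon$-argument-stable. Fix $\eta\in[0,1]$. Each statement below holds with probability at least $1-\delta$.*

*(a) $\ \Gamma\le(1+\eta)\Gamma_S+CB_\eta$.*

*(b) If $F$ is $\mu$-SC-SC, then*

$$R(\hat x)-\inf_xR(x)\ \le\ \triangle\ \le\ (1+\eta)\triangle_S+CB_\eta .$$

*(c) If $0\le f\le M$ and $\eta>0$, then $R(\hat x)\le(1+\eta)R_S(\hat x)+CB'_\eta$, where*

$$B'_\eta=\frac{Mp}{\eta n}+L\epsilon p+\frac{L^2}{\mu}\min\Big\{\frac{s^2+\kappa^4u^2}{\eta},\ \kappa u,\ u^{2/3}\Big\}.$$

*(d) Under the conditions of (c), $\ R(\hat x)\le(1+\eta)\big(\inf_xR(x)+\triangle_S\big)+CB'_\eta$.*

The remainder in Part (b) cannot be improved.

**Theorem 2.** *Let $n\ge1$, $L,\mu,\epsilon>0$, $\kappa\ge30$, $\eta\in[0,1/4]$ and $\delta\le e^{-7}$. There are a finite-dimensional problem satisfying Assumptions 1 and 2, with $f$ quadratic and $F$ $\mu$-SC-SC, and a deterministic $\epsilon$-argument-stable algorithm such that*

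$$\Pr\big(\triangle\ge(1+\eta)\triangle_S+cB_\eta\big)>\delta .$$

For large samples, $L$ can be replaced by the gradient noise at one point.

**Theorem 3.** *Let Assumption 2 hold, let $F$ be $\mu$-SC-SC with saddle point $w^\circ$, and let $A$ be $\epsilon$-argument-stable. Suppose that $\xi(z)=\nabla f(w^\circ;z)-\mathbb E\nabla f(w^\circ;Z)$ satisfies $\|\xi\|\le G$ and $\mathbb E\|\xi(Z)\|^2\le\sigma^2$. If $\eta\in(0,1]$ and $n\ge C\kappa^2p/\eta^2$, then with probability at least $1-\delta$,*

$$\triangle\le(1+\eta)\triangle_S+\frac C\eta\Big(\frac{\sigma^2p}{\mu n}+\frac{G^2p^2}{\mu n^2}+\mu\kappa^4\epsilon^2p^2\Big).$$

**Remark 1** (Strong measures). Part (b) corresponds to Parts (c) and (d) of Theorem 1 in Li & Liu (2022). Their bound has $\eta\,\mathbb E\triangle_S$ where ours has the observed quantity $\eta\triangle_S$. The two agree once a deterministic optimization guarantee is substituted.

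Since $(L^2/\mu)\kappa u=\kappa L\epsilon p$, our remainder is never of larger order than theirs, even after their $\log n$ is deleted. The linear term is the smallest of the three only when $\eta\le\kappa^3u\le1$. For constant $\eta$, this is a single scale of $\epsilon$, and the gain is polynomial on both sides of it.

Now fix all parameters other than $n$ and $\epsilon$ in the range of Theorem 2, with $\eta>0$. Then the worst-case remainder is $\mathcal O(1/n)$ if and only if $\epsilon=\mathcal O(1/\sqrt n)$. At that level of stability, the linear bound gives only $\mathcal O(1/\sqrt n)$.

**Remark 2** (Primal measures). Parts (c) and (d) sharpen Parts (b) and (e) of the same theorem, and they need no convexity in $x$. For example, if $\kappa^4u\le\eta$, then

$$B'_\eta\lesssim\frac{(M+L^2/\mu)p}{\eta n}+L\epsilon p,$$

which does not involve $\kappa$.

The hypothesis $f\ge0$ is implicit in the earlier proof, which uses $\mathbb Ef^2\le MF$. It cannot be dropped: for $f=-1-y^2/2$ on $\mathcal Y=[-1,1]$, a constant algorithm has $R-(1+\eta)R_S=\eta$ for all $n$.

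**Remark 3** (Low noise). If $\sigma^2$ and $\epsilon$ are $\mathcal O(1/n)$, the remainder in Theorem 3 is $\mathcal O(p^2/n^2)$ in every dimension. The $\mathcal O(1/n^2)$ result of Zhu et al. (2024a) concerns the excess primal risk and, for equal moduli, requires $n\gtrsim\kappa^6d$. On the other hand, it needs no stability and allows a Polyak–Łojasiewicz condition in $x$.

**Remark 4** (Scope). Theorem 2 is a worst case over the class of Theorem 1(b), which imposes curvature on $F$ only. Its main example has large dimension, and its individual losses need not be concave in $y$. Particular algorithms may have a better dependence on $\kappa$. We do not claim that $B'_\eta$ is optimal. The plain generalization error $F-F_S$ is already treated by Nguyen-Cung & Nguyen (2026b).

## 5 Applications

We consider the empirical saddle point (ESP), the proximal point method (PPM) and projected gradient descent ascent (GDA). Appendix D recalls the updates.

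**Corollary 1.** *Let Assumptions 1 and 2 hold, let every $f(\cdot,\cdot;z)$ be $\mu$-SC-SC, and fix $\eta\in(0,1]$. Each bound below holds with probability at least $1-\delta$.*

*(a) Let $A$ return the ESP, or the $t$-th iterate of PPM with any step size, or that of GDA with step size at most $\mu/\beta^2$. The index $t$ and the starting point are arbitrary but fixed. Then*

$$\triangle\le(1+\eta)\triangle_S+\frac{C}{\eta\mu}\Big(\frac{L^2p}{n}+\frac{\kappa^4L^2p^2}{n^2}\Big).$$

*If $n\ge C\kappa^2p/\eta^2$, then $L^2p/n$ may be replaced by $\sigma^2p/n$.*

*(b) Any algorithm with $\triangle_S\le E$ on every dataset satisfies*

$$\triangle\lesssim\frac{L^2p}{\mu n}+\frac{\kappa^4L^2p^2}{\mu n^2}+\kappa^4p^2E .$$

Thus the leading term in (a) is free of $\kappa$ at every iteration. By (b), optimization accuracy $E=\mathcal O(1/n)$ suffices for a fast rate. The corresponding bounds of Li & Liu (2022) contain $\sqrt E$ and need $E=\mathcal O(1/n^2)$.

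| Reference | Range | Stability term | Shown optimal |
|---|---|---|---|
| Lei et al. (2021), in expectation | all | $\kappa L\epsilon$ | – |
| Li & Liu (2022) | all | $\kappa L\epsilon p\log n$ | – |
| Li & Liu (2022) with Nguyen-Cung & Nguyen (2026a) | all | $\kappa L\epsilon p$ | – |
| This paper | $\kappa^3u\le\eta$ | $\mu\kappa^4\epsilon^2p^2/\eta$ | yes |
| This paper | $\eta\le\kappa^3u\le1$ | $\kappa L\epsilon p$ | yes |
| This paper | $\kappa^{-3}\le u\le1$ | $(L^4\epsilon^2p^2/\mu)^{1/3}$ | yes |

Table 1: Bounds on the strong PD risk of a general stable algorithm.

### 5.1 Descriptions of Table 1

All rows assume Lipschitz continuity, smoothness and an SC-SC population risk. The high probability rows also carry a sampling term of order $L^2p/(\eta\mu n)$, and the second and third rows carry a further term $Mp/n$ with $M=\sup|f|$. Optimality is meant in the sense of Theorem 2.

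## 6 Conclusion

We determined, up to absolute constants, how argument stability controls the strong PD risk with high probability when the population risk is SC-SC. Small stability parameters enter quadratically, with the fourth power of the condition number. We have not determined whether this power decreases when every loss is convex-concave, or the optimal remainder for the primal measures.

## A Proof of Theorem 1

**Remark 5.** Earlier proofs apply scalar concentration to the loss at the population best response. We make two changes. For small $\epsilon$, we concentrate the gradient averaged along the segment from the output to the best response. The gap itself controls the length of this segment, so the error gets squared. For large $\epsilon$, we use an approximate best response with a smaller Lipschitz constant. Ozdaglar et al. (2022) built such surrogates by gradient ascent. Ours uses a regularization in the spirit of Lasry & Lions (1986) and does not depend on $\beta$.

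Each proof of an upper bound intersects at most six events of probability at least $1-\delta$. Replacing $\delta$ by $\delta/6$ multiplies $p$ by at most $3$ and changes only constants, so we leave this step implicit.

A function $h:\mathcal Z^n\times\mathcal Z\to\mathbb R^N$ has *sensitivity* $\gamma$ if $\|h(S,z)-h(S',z)\|\le\gamma$ for all $z$ and all $S,S'$ differing in one example. Put

$$\operatorname{gen}(h)=\mathbb E_Zh(S,Z)-\frac1n\sum_{i=1}^nh(S,z_i).$$

**Lemma 1** (Nguyen-Cung & Nguyen, 2026b, Section 2.2). *If $h$ has sensitivity $\gamma\ge0$ and $\|h\|\le b$ everywhere, then with probability at least $1-\delta$,*

$$\|\operatorname{gen}(h)\|\lesssim\gamma p+s\sqrt{\mathbb E_Z\|h(S,Z)-\mathbb E_Zh(S,Z)\|^2}+bs^2 .$$

*The constant does not depend on $N$.*

**Lemma 2.** *If $a,b,v,r\ge0$ and $a\le b+\sqrt{av}+r$, then $a\le(1+\eta)b+v/\eta+2r$ for all $\eta\in(0,1]$.*

*Proof.* Insert $\sqrt{av}\le\frac{\eta}{1+\eta}a+\frac{1+\eta}{4\eta}v$ and rearrange. $\square$

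Let $y^*(x)$ be the maximizer of $F(x,\cdot)$. Strong concavity gives

$$\tfrac\mu2\|y-y^*(x)\|^2\le\Gamma(x,y).\tag{1}$$

Under Assumption 1 we also have $\Gamma(x,y)\le L\|y-y^*(x)\|$. Therefore

$$\|y-y^*(x)\|\le2L/\mu,\qquad\Gamma(x,y)\le2L^2/\mu,\tag{2}$$

and $\mathcal Y$ is compact. Under Assumption 2 the map $y^*$ is $\kappa$-Lipschitz (Zhang et al., 2021). Indeed, for $y=y^*(x)$ and $y'=y^*(x')$, the two optimality conditions give

$$\mu\|y-y'\|^2\le\langle\nabla_yF(x,y')-\nabla_yF(x',y'),y-y'\rangle\le\beta\|x-x'\|\|y-y'\|.$$

**Lemma 3.** *Let Assumption 1 hold and let each $F(x,\cdot)$ be $\mu$-strongly concave. For every $K>0$ there is a $K$-Lipschitz map $T:\mathcal X\to\mathcal Y$ with $\Gamma(x,T(x))\le L^2/(\mu K^2)$ for all $x$.*

*Proof.* Let $\lambda=\mu K^2$. For $v\in\mathcal X$ and $y\in\mathcal Y$ define

$$H(v,y)=\lim_{\theta\downarrow0}\ \inf\Big\{\mathbb E\big[F(X,y)+\tfrac\lambda2\|X\|^2\big]:\ \|\mathbb EX-v\|<\theta\Big\},$$

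where $X$ ranges over finitely supported random points of $\mathcal X$. Thus $H(\cdot,y)$ is the lower semicontinuous convex envelope of $F(\cdot,y)+\frac\lambda2\|\cdot\|^2$.

With $\bar X=\mathbb EX$, the expectation in the definition is at least

$$F(\bar X,y)+\tfrac\lambda2\|\bar X\|^2+\mathbb E\big[\tfrac\lambda2\|X-\bar X\|^2-L\|X-\bar X\|\big],$$

and the last term is at least $-L^2/(2\lambda)$. Together with the choice $X\equiv v$, this shows

$$F(v,y)-\frac{L^2}{2\lambda}\le H(v,y)-\frac\lambda2\|v\|^2\le F(v,y).\tag{3}$$

The function $H(v,\cdot)$ is $L$-Lipschitz and $\mu$-strongly concave, because averages, finite-valued infima and limits preserve both properties.

For $x\in\mathcal X$ put

$$\Phi_x(v,y)=H(v,y)-\tfrac\lambda2\|v\|^2+\lambda\|v-x\|^2 .$$

This function is lower semicontinuous and $\lambda$-strongly convex in $v$. It is continuous and $\mu$-strongly concave in $y$ on the compact set $\mathcal Y$. Hence it has a unique saddle point (Ekeland & Temam, 1976, Chapter VI). Let $T(x)$ be its second component.

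Let $(v,y)$ and $(v',y')$ be the saddle points for $x$ and $x'$. Both $\Phi_x(v',y)-\Phi_x(v,y')$ and $\Phi_{x'}(v,y')-\Phi_{x'}(v',y)$ are at least $\frac\lambda2\|v-v'\|^2+\frac\mu2\|y-y'\|^2$. The terms involving $H$ cancel in their sum, which leaves

$$\lambda\|v-v'\|^2+\mu\|y-y'\|^2\le2\lambda\langle v-v',x-x'\rangle\le\lambda\|v-v'\|^2+\lambda\|x-x'\|^2 .$$

So $T$ is $K$-Lipschitz. Finally, (3) and the saddle property give

$$F(x,y)\ge\Phi_x(x,y)\ge\Phi_x(v,y^*(x))\ge R(x)-L\|v-x\|+\lambda\|v-x\|^2-\frac{L^2}{2\lambda}\ge R(x)-\frac{3L^2}{4\lambda}.\qquad\square$$

Take $T=y^*$ and $K=\kappa$ if $\kappa u\le u^{2/3}$. Otherwise take $T$ from Lemma 3 with $K=u^{-1/3}$. In both cases $T$ is $K$-Lipschitz and does not depend on $S$, and $\tau=\sup_x\Gamma(x,T(x))$ satisfies

$$\tau+LK\epsilon p\le\frac{2L^2}{\mu}\min\{\kappa u,u^{2/3}\}.\tag{4}$$

We may assume $s\le1$ in all four parts. Otherwise $B_\eta=L^2/\mu$ and $B_\eta'\ge M$, and the claims follow from (2) and from $R\le M$.

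### A.1 Proof of Part (a)

*Step 1: averaged gradients.* Let

$$h(S,z)=\int_0^1\nabla_yf\big(\hat x,(1-t)\hat y+ty^*(\hat x);z\big)\,dt .$$

Changing one example moves each point of the segment by at most $(1+\kappa)\epsilon$. So $h$ has sensitivity $2\beta\kappa\epsilon$, and $\|h\|\le L$. Moreover,

$$\langle h(S,z),y^*(\hat x)-\hat y\rangle=f(\hat x,y^*(\hat x);z)-f(\hat x,\hat y;z).$$

The population mean of the right side is $\Gamma$, and its sample mean is at most $\Gamma_S$. By (1), Lemma 1 and the identity $\beta\kappa\epsilon p=L\kappa^2u$,

$$\Gamma-\Gamma_S\le\|\operatorname{gen}(h)\|\sqrt{2\Gamma/\mu}\lesssim\sqrt{\Gamma\,\frac{L^2}{\mu}\,(s^2+\kappa^4u^2)}.\tag{5}$$

*Step 2: the approximate best response.* For the rest of this subsection assume $u\le1$, since otherwise $B_\eta=L^2/\mu$ and (2) suffices. Let

$$h(S,z)=f(\hat x,T(\hat x);z)-f(\hat x,\hat y;z).$$

This function has sensitivity $(2+K)L\epsilon$, and $|h|\le4L^2/\mu$ by (2). Its population mean is at least $\Gamma-\tau$, and its sample mean is at most $\Gamma_S$.

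If $\Gamma>\tau$, then (1) gives $\|T(\hat x)-\hat y\|\le2\sqrt{2\Gamma/\mu}$, so $h(S,z)^2\le8L^2\Gamma/\mu$ for all $z$. Lemma 1, (4) and $u\le\min\{\kappa u,u^{2/3}\}$ now yield

$$\Gamma-\Gamma_S\lesssim\sqrt{\Gamma\,\frac{L^2s^2}{\mu}}+\frac{L^2}{\mu}\big(s^2+\min\{\kappa u,u^{2/3}\}\big).\tag{6}$$

If $\Gamma\le\tau$, then (6) follows directly from (4) and $\Gamma_S\ge0$.

*Step 3: combination.* If $s\le\eta$, apply Lemma 2 to (6). If $s>\eta$, insert $\Gamma\le2L^2/\mu$ under the square root. Either way,

$$\Gamma-(1+\eta)\Gamma_S\lesssim\frac{L^2}{\mu}\Big(\min\Big\{\frac{s^2}\eta,s\Big\}+\min\{\kappa u,u^{2/3}\}\Big).\tag{7}$$

Together with (2), this proves the claim when $\kappa^3u\ge\eta$, because then $\psi_\eta=\min\{\kappa u,u^{2/3}\}$.

Suppose $\kappa^3u<\eta$, so that $\psi_\eta=\kappa^4u^2/\eta$. If $s\le\eta$, Lemma 2 applied to (5) gives the claim. If $s>\eta$, then $\kappa u<s=\min\{s^2/\eta,s\}$, and (7) gives the claim. $\square$

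### A.2 Proof of Part (b)

Apply Part (a) to $f$ and to the loss $(y,x)\mapsto-f(x,y;z)$, in which the players exchange roles. The two population gaps add up to $\triangle$, and the two empirical gaps add up to $\triangle_S$. This proves the second inequality. The first holds because $\inf_xF(x,\hat y)\le\inf_xR(x)$. $\square$

### A.3 Proof of Part (c)

For a function with values in $[0,M]$, the variance is at most $M$ times the mean. First take $h(S,z)=f(\hat x,T(\hat x);z)$, which has sensitivity $(1+K)L\epsilon$. Its population mean lies in $[R-\tau,R]$, and its sample mean is at most $R_S$. By Lemma 1 and (4),

$$R-R_S\lesssim\sqrt{RMs^2}+Ms^2+L\epsilon p+\frac{L^2}{\mu}\min\{\kappa u,u^{2/3}\}.$$

Next take $h(S,z)=f(\hat x,\hat y;z)$, which has sensitivity $L\epsilon$. Then $R-R_S=\operatorname{gen}(h)+\Gamma-\Gamma_S$. Both $F(\hat x,\hat y)$ and $\Gamma$ lie in $[0,R]$, so Lemma 1 and (5) give

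$$R-R_S\lesssim\sqrt{R\Big(Ms^2+\frac{L^2}{\mu}(s^2+\kappa^4u^2)\Big)}+Ms^2+L\epsilon p .$$

Apply Lemma 2 to both inequalities and keep the smaller bound. $\square$

### A.4 Proof of Part (d)

Fix $x_0$ with $R(x_0)\le\inf_xR(x)+M/n$. By definition, $R_S(\hat x)\le\triangle_S+F_S(x_0,\hat y)$. Apply Lemma 1 to $h(S,z)=f(x_0,\hat y;z)$, whose population mean is at most $R(x_0)$. This gives

$$F_S(x_0,\hat y)\le R(x_0)+C\Big(\sqrt{R(x_0)Ms^2}+Ms^2+L\epsilon p\Big)\le(1+\eta)\inf_xR(x)+CB'_\eta .$$

By Part (c), $R(\hat x)\le(1+\eta)^2(\inf_xR(x)+\triangle_S)+CB'_\eta$. Replacing $\eta$ by $\eta/3$ finishes the proof. $\square$

## B Proof of Theorem 2

Here $p\ge7$. We give one example for the sampling term and another for the stability term. The second exploits a unique extreme feature, a device that Dewasurendra (2026) used for the tail of uniform stability. In our example this feature perturbs the curvature of the maximizing player, and the bilinear coupling amplifies its effect.

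**Lemma 4.** *Let $m$ be an integer with $\sqrt{pn}\le m\le n/10$, and let $\ell=\lfloor pn/(22m)\rfloor$. Then $\ell\ge pn/(44m)$. Moreover, there is $d\ge2$ with the following property. If $W_1,\dots,W_d$ are independent sums of $n$ independent uniform signs, then with probability greater than $e^{-p}$ some $j$ satisfies*

$$W_j\ge m+2\ell\qquad\text{and}\qquad|W_i|<m\ \text{ for all }i\ne j.\tag{8}$$

*Proof.* Since $1<pn/(22m)\le m$, we have $pn/(44m)\le\ell\le m$. Write $\pi(t)=\Pr(W_1=t)$ and $q(t)=\Pr(W_1\ge t)$. On the support of $W_1$,

$$\frac{\pi(t+2)}{\pi(t)}=\frac{n-t}{n+t+2}.$$

For $t\ge m$ this ratio is at most $e^{-2m/n}$. Hence $q(3m)\le e^{-2m^2/n}q(m)\le q(m)/2$.

For $m\le t\le5m-2$ the ratio is at least $\frac{n-5m}{n+5m}\ge e^{-11m/n}$, because $\log\frac{1+v}{1-v}\le2.2v$ on $[0,1/2]$. Shifting each $t\in[m,3m)$ by $2\ell$ therefore gives

$$q(m+2\ell)\ge e^{-11m\ell/n}\big(q(m)-q(3m)\big)\ge\tfrac12e^{-p/2}q(m).$$

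By Hoeffding's inequality, $0<q(m)\le e^{-p/2}<1/8$. So $d=\lfloor1/(4q(m))\rfloor$ satisfies $d\ge2$ and $1/8\le dq(m)\le1/4$. The events (8) are disjoint for different $j$, and their union has probability

$$d\,q(m+2\ell)\,(1-2q(m))^{d-1}\ge\frac{e^{-p/2}}{32}>e^{-p}.\qquad\square$$

### B.1 The sampling term

Let $z$ be a uniform sign, let $\bar z$ be the sample mean, and put $t=\min\{1,s\}/7$. We first check that $\Pr(\bar z\ge t)>\delta$.

Split the sample into $N=\min\{n,\lfloor p/3\rfloor\}$ blocks, each of size at least $n/(2N)$. By the Paley–Zygmund inequality and symmetry, a block of size $n'$ has sum at least $\sqrt{n'}/2$ with probability at least $3/32>e^{-3}$. With probability greater than $e^{-p}$ this holds for all blocks. In that case $\bar z\ge\sqrt{N/(8n)}\ge t$.

Put $r=L/(2\mu)$ and $\alpha=\min\{1,t/(2\eta)\}\in[t,1]$. Take

$$\mathcal X=\mathcal Y=[0,\alpha r],\qquad f(x,y;z)=\tfrac\mu2(x^2-y^2)-\mu rzx,\qquad A(S)\equiv(\alpha r,0).$$

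All the hypotheses hold, and $\triangle=\mu r^2\alpha^2/2$. When $\bar z\ge t$ we have $\triangle_S=\mu r^2(\alpha-\bar z)_+^2/2$. Since $t\le\alpha$ and $\eta\alpha\le t/2$, on this event

$$\triangle-(1+\eta)\triangle_S\ge\frac{\mu r^2}{2}\big(2\alpha t-t^2-\eta\alpha^2\big)\ge\frac{\mu r^2\alpha t}{4}\ge c\,\frac{L^2}{\mu}\min\Big\{1,s,\frac{s^2}\eta\Big\}.\tag{9}$$

### B.2 The stability term

Define $V(k,\rho)=\min\{k^4u^2/\rho,\ \rho/k^2\}$. Suppose that

$$10\le k\le\kappa/3,\qquad2\eta\le\rho\le1/2,\qquad\rho/k\ge s.\tag{10}$$

We construct an example in which $\triangle-(1+\eta)\triangle_S\ge c(L^2/\mu)V(k,\rho)$ with probability greater than $\delta$.

Let $m=\lceil n\rho/k\rceil$. By (10), $n\rho/k\ge\sqrt{pn}\ge1$, and so $\sqrt{pn}\le m\le2n\rho/k\le n/10$. Take $\ell$ and $d$ from Lemma 4. Then $\ell\ge pk/(88\rho)$. Set

$$a=\frac{L}{264\mu}\min\Big\{\frac{ku}{\rho},\frac1{k^2}\Big\}.$$

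*The problem.* Let $\mathcal X=\mathcal Y$ be the ball of radius $ka$ about the origin in $\mathbb R^d$. Let $z=(z^1,\dots,z^d)$ be uniform on $\{-1,1\}^d$, and put

$$f(x,y;z)=\mu\Big(\frac12\|x\|^2+k\langle x,y\rangle-\frac12\sum_{j=1}^d(1+kz^j)y_j^2\Big).$$

Then $F(x,y)=\mu(\frac12\|x\|^2+k\langle x,y\rangle-\frac12\|y\|^2)$ is $\mu$-SC-SC. The Hessian of $f$ has norm at most $\mu(1+2k)\le\beta$. Both partial gradients have norm at most $\mu(1+2k)ka\le L$.

*The algorithm.* With $W_j=\sum_{i=1}^nz_i^j$, let $A_y(S)=0$ and

$$A_x(S)_j=a\min\Big\{1,\ \frac{(W_j-\max_{i\ne j}W_i)_+}{2\ell}\Big\}.$$

At most one coordinate is nonzero, so $A_x(S)\in\mathcal X$. Replacing an example changes each $W_j$ by at most $2$. It therefore changes at most two coordinates of $A_x$, each by at most $2a/\ell$. The algorithm is $\epsilon$-argument-stable, since

$$\frac{2\sqrt2\,a}{\ell}\le3\cdot\frac{Lku}{264\mu\rho}\cdot\frac{88\rho}{pk}=\epsilon .$$

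*The gaps.* On the event (8), the output is $(ae_j,0)$, where $e_j$ is the $j$-th basis vector. Also,

$$1+kW_j/n\ge1+\rho,\qquad1+kW_i/n\ge1-2\rho\ge0\quad(i\ne j).$$

Both $F(\cdot,0)$ and $F_S(\cdot,0)$ have minimum $0$. The population best response is $kae_j\in\mathcal Y$. Bounding the empirical maximum by the maximum over $\mathbb R^d$, we find

$$\triangle=\frac{\mu a^2}{2}(1+k^2),\qquad\triangle_S\le\frac{\mu a^2}{2}\Big(1+\frac{k^2}{1+\rho}\Big).$$

Using $\eta\le\rho/2$, $\rho\le1/2$ and $k\ge10$,

$$\triangle-(1+\eta)\triangle_S\ge\frac{\mu a^2}{2}\Big(k^2\frac{\rho-\eta}{1+\rho}-\eta\Big)\ge\frac{\mu a^2k^2\rho}{8}=\frac{L^2\,V(k,\rho)}{8\cdot264^2\,\mu}.\tag{11}$$

### B.3 Choice of parameters

Choose $k_0\in[1,\kappa]$ and a positive $\rho_0\in[\eta,1]$ as follows.

| Range | $(k_0,\rho_0)$ | $V(k_0,\rho_0)$ |
|---|---|---|
| $\kappa^3u\le\eta$ | $(\kappa,\eta)$ | $\kappa^4u^2/\eta$ |
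| $\eta<\kappa^3u\le1$ | $(\kappa,\kappa^3u)$ | $\kappa u$ |
| $\kappa^{-3}<u\le1$ | $(u^{-1/3},1)$ | $u^{2/3}$ |
| $u>1$ | $(1,1)$ | $1$ |

In each case $V(k_0,\rho_0)=\min\{1,\psi_\eta\}$. Put $k=\max\{10,k_0/3\}$ and $\rho=\min\{2\rho_0,1/2\}$. The first two conditions in (10) hold because $\kappa\ge30$ and $\eta\le1/4$. Since $k_0/3\le k\le10k_0$ and $\rho_0/2\le\rho\le2\rho_0$,

$$V(k,\rho)\ge\min\{1,\psi_\eta\}/200 .$$

If $\rho/k\ge s$, then (11) gives an excess of at least $c(L^2/\mu)\min\{1,\psi_\eta\}$. If $\rho/k<s$, then $V(k,\rho)\le\rho/k^2\le\min\{1,s,s^2/\eta\}$, and (9) gives the same conclusion. Finally,

$$B_\eta\le\frac{2L^2}{\mu}\max\Big\{\min\{1,s,s^2/\eta\},\ \min\{1,\psi_\eta\}\Big\}.$$

Each entry of this maximum is attained, up to a constant, by one of the two examples. This proves Theorem 2. $\square$

## C Proof of Theorem 3

Let $x^*(y)$ minimize $F(\cdot,y)$. Put

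$$\hat w=(\hat x,\hat y),\qquad w_0=(x^*(\hat y),\hat y),\qquad w_1=(\hat x,y^*(\hat x)),\qquad w_t=(1-t)w_0+tw_1 .$$

Then $\triangle=F(w_1)-F(w_0)$ and $\triangle_S\ge F_S(w_1)-F_S(w_0)$. By (1) and its counterpart for $x$,

$$\|w_0-\hat w\|^2+\|w_1-\hat w\|^2=\|w_1-w_0\|^2\le2\triangle/\mu .$$

Writing $w^\circ=(x^\circ,y^\circ)$, we also have $\triangle\ge F(\hat x,y^\circ)-F(x^\circ,\hat y)\ge\frac\mu2\|\hat w-w^\circ\|^2$. Hence

$$D(S):=\max_{t\in[0,1]}\|w_t-w^\circ\|\le2\sqrt{2\triangle/\mu}.\tag{12}$$

Define

$$h(S,z)=\int_0^1\big[\nabla f(w_t;z)-\nabla f(w^\circ;z)\big]\,dt .$$

Integrating along the segment gives

$$\triangle-\triangle_S\le\langle\operatorname{gen}(\xi)+\operatorname{gen}(h),w_1-w_0\rangle\le\big(\|\operatorname{gen}(\xi)\|+\|\operatorname{gen}(h)\|\big)\sqrt{2\triangle/\mu}.\tag{13}$$

Lemma 1 with $\gamma=0$ gives $\|\operatorname{gen}(\xi)\|\lesssim\sigma s+Gs^2$.

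Changing one example moves each $w_t$, and hence $D$, by at most $2\kappa\epsilon$. So $D$ is bounded, $h$ has sensitivity $2\beta\kappa\epsilon$, and $\|h(S,z)\|\le\beta D(S)$. Put $\theta=2\kappa\epsilon\sqrt{np}$. By McDiarmid's inequality, $|D-\mathbb ED|\le\theta$ with probability at least $1-2e^{-2p}\ge1-\delta$.

Let $\tilde h$ be the projection of $h$ onto the ball of deterministic radius $\beta(\mathbb ED+\theta)$ about the origin. Projection does not increase sensitivity, and $\tilde h(S,\cdot)=h(S,\cdot)$ on the event just described. Apply Lemma 1 to $\tilde h$. Since $s\le1$ and $s\theta=2\kappa\epsilon p$, we obtain

$$\|\operatorname{gen}(h)\|\lesssim\beta\kappa\epsilon p+s\beta(D+2\theta)\lesssim\beta\kappa\epsilon p+s\beta D .$$

Substituting these bounds and (12) into (13) yields

$$\triangle-\triangle_S\le C\big(\sigma s+Gs^2+\beta\kappa\epsilon p\big)\sqrt{\triangle/\mu}+C\kappa s\,\triangle .$$

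The condition on $n$ makes the last term at most $\eta\triangle/4$. The first term is at most

$$\frac{\eta\triangle}{4}+\frac{C}{\eta\mu}\big(\sigma^2s^2+G^2s^4+\beta^2\kappa^2\epsilon^2p^2\big).$$

Rearranging, and using $(1-\eta/2)^{-1}\le1+\eta$ and $\beta^2\kappa^2/\mu=\mu\kappa^4$, completes the proof. $\square$

## D Proof of Corollary 1

The stability estimates used here are known (Zhang et al., 2021; Farnia & Ozdaglar, 2021; Zhao et al., 2024). We recall them to fix the constants. Write $w=(x,y)$ and $P_S=(\nabla_xF_S,-\nabla_yF_S)$. This operator is $\mu$-strongly monotone and $\beta$-Lipschitz. If $S$ and $S'$ differ in one example, then $\|P_S(w)-P_{S'}(w)\|\le2\sqrt2L/n$. Let $r_t$ be the distance between the $t$-th iterates on the two samples, so that $r_0=0$.

PPM with step size $\nu$ defines $w_{t+1}\in\mathcal X\times\mathcal Y$ by

$$\langle\nu P_S(w_{t+1})+w_{t+1}-w_t,\ w-w_{t+1}\rangle\ge0\qquad\text{for all }w\in\mathcal X\times\mathcal Y .$$

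Adding the inequalities for the two samples gives $(1+\nu\mu)r_{t+1}\le r_t+2\sqrt2\nu L/n$. Hence $r_t\le2\sqrt2L/(\mu n)$. The same argument without the proximal term gives this bound for the ESP, which is the saddle point of $F_S$.

GDA projects $w_t-\nu P_S(w_t)$ onto $\mathcal X\times\mathcal Y$. For $\nu\le\mu/\beta^2$, this map has Lipschitz constant at most $\sqrt{1-2\nu\mu+\nu^2\beta^2}\le1-\nu\mu/2$. So $r_{t+1}\le(1-\nu\mu/2)r_t+2\sqrt2\nu L/n$, and $r_t\le4\sqrt2L/(\mu n)$.

All three algorithms are therefore $8L/(\mu n)$-argument-stable. Part (a) follows from the quadratic term in Theorem 1(b), and from Theorem 3 with $G=2\sqrt2L$.

For Part (b), the output lies within $\sqrt{2E/\mu}$ of the ESP, because $F_S$ is $\mu$-SC-SC. The algorithm is thus argument-stable with $\epsilon=4L/(\mu n)+4\sqrt{E/\mu}$, as in Lemma 7 of Li & Liu (2022). Theorem 1(b) with $\eta=1$ gives the claim. $\square$
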